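# Best of Both Worlds without a Unique Optimum

Claude

*Autonomous unpublished manuscript*

### Homotopic Mirror Descent for Semi-Bandits and Episodic MDPs

**Abstract.** A best-of-both-worlds algorithm has regret $O(\sqrt T)$ against adversarial costs and $O(\log T)$ against stochastic costs, without knowing which it faces. For combinatorial semi-bandits and episodic Markov decision processes (MDPs), existing guarantees of this kind assume that the optimal action or policy is unique. We remove this assumption for all combinatorial action sets and for MDPs with known transitions, using mirror descent with a diminishing Tsallis regularization term. We first recover the minimax adversarial rate. We then show that under stochastic costs the last iterate has expected optimality gap $O(1/t)$, whatever the dimension of the optimal face. This gives logarithmic regret and robustness to corruption. Finally, we show that coordinates used by some optimal solution contribute nothing to the coefficient of $\log T$. The proofs adapt to bandit feedback the dual-variable argument by which Li, Lan and Zhao obtained local acceleration of homotopic policy mirror descent.

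## 1 Introduction

Let $\mathcal X\subset[0,1]^n$ be a polytope with vertex set $\mathcal V$. We assume that no coordinate vanishes identically on $\mathcal X$, and that $\|x\|_1\le m$ on $\mathcal X$, where $1\le m\le n$.

In round $t$, the environment selects a cost $c_t\in[0,1]^n$ and the learner selects $x_t\in\mathcal X$. Both choices may depend on the past. A random vector $I_t\in\{0,1\}^n$ is then drawn, with conditional mean $x_t$ given the past and $c_t$. The learner pays $\langle c_t,I_t\rangle$ and observes $c_{t,i}$ whenever $I_{t,i}=1$. Its regret is
$$R_T=\max_{a\in\mathcal X}\ \mathbb E\sum_{t=1}^T\langle c_t,x_t-a\rangle .$$

Two standard problems have this form.

- In a *combinatorial semi-bandit*, $\mathcal V\subset\{0,1\}^n$ is the action set, and $I_t$ is an action sampled with mean $x_t$.
- In a layered *episodic MDP* with known transitions and horizon $H$, the set $\mathcal X$ consists of the occupancy measures. After unreachable states are deleted, $n=|\mathcal S||\mathcal A|$ and $m=H$. The vector $I_t$ records one trajectory of the policy $\pi_t(a|s)\propto x_t(s,a)$.

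Write $\mathbb E_t$ for expectation given the rounds before $t$, and let $\bar c_t=\mathbb E_tc_t$. We call the costs *stochastic with corruption $C$* if, for some $\mu\in[0,1]^n$,
$$\sum_{t\ge1}\ \max_{x,x'\in\mathcal X}\langle\bar c_t-\mu,x-x'\rangle\le C\quad\text{almost surely.}\tag{1.1}$$
The case $C=0$ includes i.i.d. costs. Under (1.1), the optimality gap, the optimal face and the smallest gap are
$$g(x)=\langle\mu,x\rangle-\min_{a\in\mathcal X}\langle\mu,a\rangle,\qquad \mathcal X^*=\{x\in\mathcal X:g(x)=0\},\qquad \Delta=\min_{a\in\mathcal V\setminus\mathcal X^*}g(a).$$
We exclude the trivial case $\mathcal X^*=\mathcal X$.

The search for one algorithm that suits both adversarial and stochastic costs began with Bubeck and Slivkins [4]. Wei and Luo [18] and Zimmert and Seldin [21] showed that mirror descent and follow-the-regularized-leader can achieve this through a *self-bounding* argument. That argument has since been extended to semi-bandits [20, 9, 17], to MDPs [12, 10, 6], and to general reductions [7]. Two questions remain.

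The first concerns ties. A self-bounding argument controls the regret by the distances from the iterates to one fixed optimal solution, and then controls those distances by the regret. The second step fails when there are several optimal solutions, and all the extensions just cited assume uniqueness. Ito [8] removed the assumption for multi-armed bandits, and Jin, Liu and Luo [11] extended his analysis to a family of regularizers. Both proofs use the structure of the simplex. To our knowledge, the question has remained open for general semi-bandits and for MDPs. Uniqueness is restrictive in these problems, since two shortest routes of equal length already violate it.

The second concerns the last iterate. Logarithmic regret suggests that $\mathbb E g(x_t)=O(1/t)$, but does not imply it. For multi-armed bandits with a unique best arm, Zhan, Han and Zhang [19] obtained partial evidence, namely a $t^{-1/2}$ rate for a Bregman divergence to the optimum.

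We approach both questions through an idea of Li, Lan and Zhao [14]. In their homotopic policy mirror descent (HPMD) method, the difference between two dual variables is a weighted sum of past cost differences. A coarse global guarantee makes this sum grow in proportion to the gap, and the mirror map converts that growth into a faster local rate. Ties cause no difficulty, because the argument does not need the iterate to approach a preselected solution.

The stochastic analysis in [14] uses a generative model to make the noise decay. Under bandit feedback the noise grows as an action becomes rare, and its accumulated size is of the same order as the signal. Our main step is to show that the dual differences bound their own variance, and therefore still grow linearly in the sense of negative moments.

**Summary of Contributions.** All results concern one algorithm, which does not know $T$, $C$ or the gaps.

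First, we show that it has adversarial regret $O(\sqrt{mnT}+n\log T)$, and that $\mathbb E g(x_t)=O(1/t)$ under stochastic costs, with no assumption on $\mathcal X^*$. The constant in the latter rate is polynomial in $n$ and $\log|\mathcal V|$, and linear in $1/\Delta$.

Second, we deduce regret $O(\log T+C)$ under (1.1), with instance-dependent constants. This removes the uniqueness assumption for semi-bandits and for MDPs with known transitions.

Finally, we sharpen the coefficient of $\log T$ when $C=0$. For semi-bandits it is $O(\sum_i m/\Delta_i)$. Here the sum runs over the items that belong to no optimal action, and $\Delta_i$ is the smallest gap of an action containing $i$. This is the order attained by algorithms designed only for stochastic costs, and it cannot be improved in general [13]. For MDPs we bound the coefficient in terms of the gaps of the optimal $Q$-function.

**Organization of the Paper.** Section 2 presents the method and its global guarantees. Section 3 proves the last-iterate rate and logarithmic regret. Section 4 obtains the sharper coefficient and specializes it to semi-bandits and MDPs. Section 5 concludes.

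### 1.1 Notation and Terminology

We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$. Throughout, $T\ge2$ and
$$\rho=\sqrt{mn},\qquad p=\max\{8,\log|\mathcal V|\},\qquad \Lambda=n^2p^4/\Delta .$$
Note that $\sum_i\sqrt{x_i}\le\rho\le n$ on $\mathcal X$, and that $\Delta\le m$.

Let $\mathcal X^\circ$ be the convex hull of the suboptimal vertices. Every $x\in\mathcal X$ can be written as
$$x=(1-\varepsilon)f+\varepsilon b,\qquad f\in\mathcal X^*,\quad b\in\mathcal X^\circ,\quad\varepsilon\in[0,1].\tag{1.2}$$
In any such decomposition, $g(x)=\varepsilon g(b)\ge\varepsilon\Delta$.

## 2 Homotopic Mirror Descent with Semi-Bandit Feedback

Let $\lambda_t=32\sqrt t$ and $\tau_t=\lambda_{t+1}-\lambda_t\le16/\sqrt t$. Define
$$v(x)=-2\sum_i\sqrt{x_i},\qquad \psi_t(x)=\lambda_tv(x)-32\sum_i\log x_i .$$
The method forms the estimates $\hat c_{t,i}=c_{t,i}I_{t,i}/x_{t,i}$ and $L_t=\sum_{s<t}\hat c_s$, and plays
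$$x_t=\operatorname*{argmin}_{x\in\mathcal X}\Phi_t(x),\qquad \Phi_t(x)=\langle L_t,x\rangle+\psi_t(x).\tag{2.1}$$
The minimizer is unique and has positive coordinates. By induction, these coordinates have a deterministic positive lower bound for each $t$, so all expectations below are finite. We have $\mathbb E_t\hat c_t=\bar c_t$.

The update can also be written as
$$x_{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\ \langle\hat c_t,x\rangle+\tau_tv(x)+\big[\Phi_t(x)-\Phi_t(x_t)\big].$$
The bracket is the Bregman divergence of $\psi_t$ restricted to $\mathcal X$, taken with the subgradient $-L_t$ at $x_t$. Thus (2.1) is a mirror step with a diminishing regularization term, as in the generalized HPMD update [14, Section 4].

We claim no novelty for the algorithm itself. The Tsallis term is that of [21], the stabilizing logarithmic barrier goes back to [3], and such combinations are used for MDPs in [12, 10].

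### 2.1 Global Regret Bound

Let $D_t$ be the ordinary Bregman divergence of $\psi_t$. Define
$$w_t=-\nabla\psi_t(x_t),\qquad w_{t,i}=\frac{\lambda_t}{\sqrt{x_{t,i}}}+\frac{32}{x_{t,i}},\qquad S_t(a)=\langle L_t,a-x_t\rangle+\langle w_t,x_t\rangle .$$
We regard $S_t(a)$ as the dual variable of $a$. The first lemma shows that it controls the noise in the estimated cost of $a$.

**Lemma 2.1.** *For every $a\in\mathcal X$, the following hold.*

1. *$\langle w_t,a\rangle\le S_t(a)$. Equality holds if $x_t=(1-\varepsilon)a'+\varepsilon a$ for some $a'\in\mathcal X$ and $\varepsilon\in(0,1]$.*
2. *$0\le\langle\hat c_t,a\rangle\le\langle w_t,a\rangle/32$. Moreover, both $\|a\|_1$ and $(\mathbb E_t\langle\hat c_t,a\rangle^2)^{1/2}$ are at most $\langle w_t,a\rangle/\lambda_t$.*
3. *If $a$ has positive coordinates and $Y=\Phi_t(a)-\Phi_t(x_t)$, then $D_t(a,x_t)\le Y$ and $S_t(a)\le2(Y+2\lambda_t\rho+32n)$.*

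*Proof.* The affine function $S_t(a)-\langle w_t,a\rangle=\langle L_t-w_t,a-x_t\rangle$ is nonnegative on $\mathcal X$ by the optimality of $x_t$, and it vanishes at $x_t$. This proves the first claim.

The second claim follows from $0\le\hat c_{t,i}\le1/x_{t,i}$, from $x_{t,i}\le1$, and from Minkowski's inequality with $\mathbb E_t\hat c_{t,i}^2\le1/x_{t,i}$.

For the third, the definitions give $Y-D_t(a,x_t)=S_t(a)-\langle w_t,a\rangle\ge0$. Since $\log y\le y/2$,
$$D_t(a,x_t)=\sum_i\left[\lambda_t\frac{(\sqrt{a_i}-\sqrt{x_{t,i}})^2}{\sqrt{x_{t,i}}}+32\Big(\frac{a_i}{x_{t,i}}-1-\log\frac{a_i}{x_{t,i}}\Big)\right]\ge\frac{\langle w_t,a\rangle}2-2\lambda_t\rho-32n .$$
Hence $S_t(a)\le Y+D_t(a,x_t)+4\lambda_t\rho+64n$, and the claim follows. ∎

We will use the following scalar identity twice. For $z\in(0,1]$ and $y\ge-1$,
$$\varphi_t(y,z):=\sup_{z'>0}\left\{y(z-z')-\lambda_t\frac{(\sqrt{z'}-\sqrt z)^2}{\sqrt z}\right\}=\frac{y^2z^{3/2}}{\lambda_t+y\sqrt z}\le\min\left\{\frac{2y^2z^{3/2}}{\lambda_t},\ |y|z\right\}.\tag{2.2}$$
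It is obtained by maximizing a concave quadratic in $\sqrt{z'}$. Setting $\sigma_t=\sum_i\varphi_t(\hat c_{t,i},x_{t,i})$, we obtain
$$0\le\sigma_t\le\langle\hat c_t,x_t\rangle,\qquad \sum_{s\le t}\mathbb E_s\sigma_s\le\sum_{s\le t}\frac{2\rho}{\lambda_s}\le\lambda_t\rho.\tag{2.3}$$

**Lemma 2.2.** *Let $a\in\mathcal X$, $u=(1-1/T)a+x_1/T$ and $\xi_t=\langle\hat c_t,u-x_t\rangle+\sigma_t$. Then, for every $t\ge1$,*
$$0\le Y_t:=\Phi_t(u)-\Phi_t(x_t)\le32n\log T+2\lambda_t\rho+\sum_{s<t}\xi_s .$$

*Proof.* Since $-2\rho\le v\le0$ and $u\ge x_1/T$, we have $Y_1\le2\lambda_1\rho+32n\log T$. By Lemma 2.1(3), $\Phi_t(x_{t+1})\ge\Phi_t(x_t)+D_t(x_{t+1},x_t)$. Therefore
$$Y_{t+1}\le Y_t+\langle\hat c_t,u-x_t\rangle+\big[\langle\hat c_t,x_t-x_{t+1}\rangle-D_t(x_{t+1},x_t)\big]+2\tau_t\rho .$$
The bracket is at most $\sigma_t$ by (2.2). Summing gives the result. ∎

The adversarial guarantee now follows in the standard way.

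**Theorem 2.3.** *For arbitrary costs, $R_T\lesssim\sqrt{mnT}+n\log T$.*

*Proof.* Take expectations in Lemma 2.2 at $t=T+1$. Then use (2.3) and $\langle c_t,u-a\rangle\le m/T$. ∎

The leading term is minimax optimal for semi-bandits [1].

### 2.2 Global Control of an Optimal Dual Variable

From now on we assume (1.1). Fix $a^*\in\mathcal X^*$ and a horizon $T$, and set
$$u=(1-1/T)a^*+x_1/T,\qquad M_t=\max_{s\le t}S_s(u).\tag{2.4}$$
Then $g(u)\le m/T$. The iterates need not approach $a^*$. We only need its dual variable to grow sublinearly.

**Lemma 2.4.** $\|M_T\|_{L^8}\lesssim\rho\sqrt T+(n+C)T^{1/4}$.

*Proof.* With $\xi_t$ as in Lemma 2.2, let $\zeta_t=\xi_t-\mathbb E_t\xi_t$ and
$$Z_t=32n(1+\log T)+C+m+5\lambda_t\rho+\sum_{s<t}\zeta_s .$$
For $t\le T$, relations (1.1) and (2.3), together with $g(u)-g(x_s)\le m/T$, give $\sum_{s<t}\mathbb E_s\xi_s\le C+m+\lambda_t\rho$. Lemma 2.2 then yields $Z_t\ge Y_t+2\lambda_t\rho+32n$. By Lemma 2.1,
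$$\langle w_t,u\rangle\le S_t(u)\le2Z_t,\qquad \langle w_t,x_t\rangle\le\lambda_t\rho+32n\le Z_t .$$

By (2.3), we have $-\langle\hat c_t,x_t\rangle\le\xi_t\le\langle\hat c_t,u\rangle$. Lemma 2.1(2) therefore gives
$$|\zeta_t|\le Z_t/8,\qquad \mathbb E_t\zeta_t^2\le5Z_t^2/\lambda_t^2 .$$
Since $(1+y)^8\le1+8y+57y^2$ for $|y|\le1/8$, it follows that $\mathbb E_t(Z_t+\zeta_t)^8\le(1+1/t)Z_t^8$. As $Z_{t+1}=Z_t+\zeta_t+5\tau_t\rho$, we obtain
$$\frac{\|Z_{t+1}\|_{L^8}}{(t+1)^{1/8}}\le\frac{\|Z_t\|_{L^8}}{t^{1/8}}+\frac{80\rho}{t^{5/8}} .$$
Thus $\|Z_T\|_{L^8}\lesssim(n\log T+C)T^{1/8}+\rho\sqrt T$. The process $(Z_t)_{t\le T}$ is a nonnegative submartingale, so Doob's maximal inequality gives the claim. ∎

## 3 Local Acceleration and Logarithmic Regret

We now pass from the global estimate to a faster rate. Following the plan of [14, Section 3.1], we first show that suboptimal dual variables grow in proportion to their gaps. We then read off the primal rate from the mirror map.

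### 3.1 Linear Growth of Suboptimal Dual Variables

The next lemma concerns a process whose noise is proportional to its current value. The noise weakens as the process approaches zero, while the drift stays the same.

**Lemma 3.1.** *Let $\delta>0$, and let $X_t>0$ be determined by the rounds before $t$. Suppose that $X_1\ge\delta$ and that, for $t<T$,*
$$X_{t+1}\ge X_t+\chi_t,\qquad \mathbb E_t\chi_t\ge\delta,\qquad \mathbb E_t\chi_t^2\le X_t^2/t,\qquad \chi_t\ge-X_t/p .$$
*Then $\|T\delta/X_T\|_{L^p}\le10p$.*

*Proof.* Let $V_t=t\delta/X_t$ and $\alpha_t=\|V_t\|_{L^p}$. We have $V_1\le1$ and $V_{t+1}\le2V_t/(1-1/p)\le3V_t$. Hence each $V_t$ is bounded and $\alpha_{t+1}\le3\alpha_t$.

For $p\ge8$ and $y\ge-1/p$, Taylor's formula gives $(1+y)^{-p}\le1-py+3p^2y^2$. Taking $y=\chi_t/X_t$, we obtain
$$\mathbb E_tV_{t+1}^p\le\Big(1+\frac1t\Big)^pV_t^p\Big(1-\frac{pV_t}t+\frac{3p^2}t\Big).$$
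Since $\mathbb EV_t^{p+1}\ge\alpha_t^{p+1}$, this implies
$$\alpha_{t+1}\le\alpha_t\exp\big((1+3p-\alpha_t)/t\big).$$
Thus $\alpha_{t+1}\le\alpha_t$ when $\alpha_t\ge1+3p$, and $\alpha_{t+1}\le3(1+3p)\le10p$ otherwise. The claim follows by induction. ∎

**Lemma 3.2.** *Let $E=pM_T+C+m$. There is a random variable $U>0$ with $\|U\|_{L^8}\lesssim p$ such that*
$$T\,g(b)\le U\big(\langle L_T,b-u\rangle+E\big)\qquad\text{for all }b\in\mathcal X^\circ.\tag{3.1}$$

*Proof.* Fix a suboptimal vertex $a$, and define
$$\kappa_t=\big(g(a)-\langle\bar c_t,a-u\rangle\big)_+,\qquad \chi_t=\langle\hat c_t,a-u\rangle+\kappa_t,$$
$$X_t(a)=\langle L_t,a-u\rangle+pM_t+\sum_{s<t}\kappa_s .$$
Since $\langle L_t,a-u\rangle=S_t(a)-S_t(u)$, we have
$$X_t(a)\ge S_t(a)+(p-1)S_t(u)>0.\tag{3.2}$$
We verify the conditions of Lemma 3.1 with $\delta=g(a)$, using (3.2) and Lemma 2.1.

- The initial value satisfies $X_1(a)\ge S_1(a)\ge\|a\|_1\ge g(a)$.
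- Since $M_t$ is nondecreasing, $X_{t+1}(a)\ge X_t(a)+\chi_t$. The definition of $\kappa_t$ gives $\mathbb E_t\chi_t\ge g(a)$.
- Since $\kappa_t\le\|a\|_1+\|u\|_1$, we have $(\mathbb E_t\chi_t^2)^{1/2}\le2(S_t(a)+S_t(u))/\lambda_t\le X_t(a)/\sqrt t$.
- Finally, $\chi_t\ge-\langle\hat c_t,u\rangle\ge-S_t(u)/32\ge-X_t(a)/p$.

Let $U$ be the maximum of $Tg(a)/X_T(a)$ over the suboptimal vertices. Lemma 3.1 gives $\|U\|_{L^p}\le10p|\mathcal V|^{1/p}\le10ep$.

By (1.1) and $g(u)\le m/T$, we have $\sum_{s<T}\kappa_s\le C+m$. This proves (3.1) at the suboptimal vertices. Both sides of (3.1) are affine in $b$, so it holds on $\mathcal X^\circ$. ∎

### 3.2 The Last-iterate Rate

**Theorem 3.3 (Last-iterate Rate).** *Under (1.1), for every $T\ge2$,*
$$\|g(x_T)\|_{L^2}\lesssim\frac{p^4}{\Delta}\left(\frac{mn}T+\frac{(n+C)^2}{T^{3/2}}\right).$$
*In particular, $\|g(x_T)\|_{L^2}\lesssim\Lambda/T$ when $C=0$.*

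*Proof.* Decompose $x_T=(1-\varepsilon)f+\varepsilon b$ as in (1.2). If $\varepsilon>0$, the equality case of Lemma 2.1(1) gives
$$\langle L_T,b-u\rangle=S_T(b)-S_T(u)\le\langle w_T,b\rangle .$$
Since $\varepsilon b\le x_T$ coordinatewise,
$$\langle w_T,\varepsilon b\rangle\le\lambda_T\sum_i\sqrt{\varepsilon b_i}+32n\le\lambda_T\rho\sqrt\varepsilon+32n .$$
Multiplying (3.1) by $\varepsilon$ and using $\varepsilon\le\sqrt\varepsilon$, we obtain
$$Tg(x_T)\le U\big(32n+(\lambda_T\rho+E)\sqrt\varepsilon\big).\tag{3.3}$$
This also holds when $\varepsilon=0$. Now $\varepsilon\le g(x_T)/\Delta$, so Young's inequality yields
$$g(x_T)\le\frac{64nU}T+\frac{U^2(\lambda_T\rho+E)^2}{\Delta T^2}.\tag{3.4}$$
By Hölder's inequality, the numerator of the last term has $L^2$ norm at most $\|U\|_{L^8}^2\|\lambda_T\rho+E\|_{L^8}^2$. The result follows from Lemmas 2.4 and 3.2 and from $\Delta\le m$. ∎

The optimal component $f$ plays no role in this proof. It may move freely within $\mathcal X^*$, which is why uniqueness is not needed.

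**Corollary 3.4.** *Under (1.1), $R_T\lesssim\Lambda\log T+C\sqrt\Lambda$.*

*Proof.* By (1.1), the quantities $R_k$ and $\sum_{t\le k}\mathbb Eg(x_t)$ differ by at most $C$ for every $k$. Apply Theorem 2.3 up to a time $t_0\ge2$, and Theorem 3.3 afterwards. This gives
$$R_T\lesssim C+n\sqrt{t_0}+\Lambda\log T+\frac{\Lambda C^2}{n^2\sqrt{t_0}} .$$
Take $t_0=2+\lceil\Lambda C^2/n^2\rceil$. ∎

With a unique optimum, the dependence on $C$ can be of square-root order [21]. This is impossible with ties (see also [8]). An adversary can shift one of two tied arms by $C/T$ per round, and the usual two-point lower bound then forces regret of order $C$ whenever $C\lesssim\sqrt T$.

Estimated cost differences were also studied directly in the analyses of EXP3++ for multi-armed bandits [16, 15]. Those analyses use explicit gap estimates and additional exploration to make the differences concentrate, and the sharper of them gives regret of order $\log^2T$. Lemma 3.1 does not require concentration, which saves a logarithm.

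## 4 The Coefficient of the Logarithm

In this section $C=0$. We show that $\Lambda$ affects only a term independent of $T$. Define
$$\mathcal J=\{i:x_i>0\text{ for some }x\in\mathcal X^*\},\qquad \mathcal B=\{1,\dots,n\}\setminus\mathcal J,$$
$$\nu=\min_{i\in\mathcal J}\max_{x\in\mathcal X^*}x_i,\qquad \Gamma=\sup_{x\in\mathcal X\setminus\mathcal X^*}\frac{\big(\sum_{i\in\mathcal B}\sqrt{x_i}\big)^2}{g(x)},$$
with $\nu=1$ if $\mathcal J$ is empty. By (1.2), $\Gamma\le mn/\Delta$.

By averaging optimal points, we choose $a^*$ in (2.4) so that $a_i^*\ge\nu/n$ for all $i\in\mathcal J$. The symbol $P$ denotes a quantity bounded by $(\Lambda/\nu)^K$ for an absolute constant $K$. Its value may change from line to line.

### 4.1 An Auxiliary Sequence

Let $N_t=\sum_{s<t}(\hat c_s-\bar c_s)$. We remove from $\Phi_t$ both the noise and the regularizer on $\mathcal J$. For $t\ge2$, this leaves
$$\tilde\Phi_t(z)=h_t(z)-\sum_{i\in\mathcal B}\big(2\lambda_t\sqrt{z_i}+32\log z_i\big),\qquad h_t(z)=(t-1)g(z)+\sum_{i\in\mathcal B}N_{t,i}z_i .$$
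Let $z_t$ minimize $\tilde\Phi_t$ over $\mathcal X$. Strict convexity determines $(z_{t,i})_{i\in\mathcal B}$, and hence also $g(z_t)$. The function $\tilde\Phi_t$ does not depend on the optimal component in (1.2), so ties are invisible to it.

We first check that $z_t$ also converges at rate $1/t$. Apply Section 3 with horizon $T=t$, and let $u,U,E$ be the resulting objects. Define
$$Q_t=E+m+2m\max_{i\in\mathcal J}\big(|N_{t,i}|+w_{t,i}\big),\qquad W_t=\frac{t\,(g(x_t)+g(z_t))}\Delta+\frac{Q_t}{\sqrt t},$$
where an empty maximum is zero. Both variables are determined by the rounds before $t$.

**Lemma 4.1.** *For $t\ge2$, we have $\|W_t\|_{L^2}\le P$ and $h_t(z_t)\ge-W_t^2/\sqrt t$.*

*Proof.* Let $i\in\mathcal J$. Since $u_i\ge\nu/(2n)$, Lemmas 2.1(1) and 2.4 give
$$\Big\|\max_{s\le t}w_{s,i}\Big\|_{L^8}\le P\sqrt t .$$
This holds for every horizon, and $1/x_{s,i}\le w_{s,i}^2/\lambda_s^2$. Hence $\|1/x_{s,i}\|_{L^4}\le P$ for all $s$.

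The Burkholder–Rosenthal inequality [5] states that martingale differences $d_s$ satisfy
$$\Big\|\sum_sd_s\Big\|_{L^8}\lesssim\Big\|\sum_s\mathbb E_sd_s^2\Big\|_{L^4}^{1/2}+\Big\|\max_s|d_s|\Big\|_{L^8}.$$
For $d_s=\hat c_{s,i}-\bar c_{s,i}$, we have $\mathbb E_sd_s^2\le1/x_{s,i}$ and $|d_s|\le w_{s,i}$. Thus $\|N_{t,i}\|_{L^8}\le P\sqrt t$, and consequently $\|Q_t\|_{L^8}\le P\sqrt t$.

Decompose $z_t=(1-\varepsilon')f'+\varepsilon'b'$ as in (1.2). The affine function $h_t$ vanishes on $\mathcal X^*$, so $h_t(z_t)=\varepsilon'h_t(b')$. For $i\in\mathcal B$, we have $u_i=x_{1,i}/t$ and $N_{t,i}\ge-t$. Therefore
$$\langle L_t,b'-u\rangle=(t-1)\big(g(b')-g(u)\big)+\langle N_t,b'-u\rangle\le h_t(b')+m+2m\max_{i\in\mathcal J}|N_{t,i}| .$$
Multiplying (3.1) by $\varepsilon'$ now gives
$$0\le t\,g(z_t)\le U\big(h_t(z_t)+\varepsilon'Q_t\big).\tag{4.1}$$
Since $\varepsilon'\le W_t/t$ and $Q_t\le W_t\sqrt t$, the second claim follows.

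The optimality of $z_t$ in the direction of $f'$ gives
$$h_t(z_t)\le\sum_{i\in\mathcal B}(\lambda_t\sqrt{z_{t,i}}+32)\le\lambda_t\rho\sqrt{\varepsilon'}+32n .$$
Substituting this into (4.1) gives (3.3), and hence (3.4), with $(z_t,Q_t)$ in place of $(x_T,E)$. Thus $\|t\,g(z_t)\|_{L^2}\le P$. Together with Theorem 3.3, this proves the first claim. ∎

Let $\mathcal E_t=\{W_t\le t^{1/20}\}$. Lemma 4.1 implies
$$\mathbb E\big[W_t\mathbf 1_{\mathcal E_t^c}\big]\le Pt^{-1/20}.\tag{4.2}$$
On $\mathcal E_t$, the actual and auxiliary iterates nearly agree on $\mathcal B$.

**Lemma 4.2.** *On $\mathcal E_t$, we have $z_{t,i}\le2x_{t,i}$ for all $i\in\mathcal B$. Moreover,*
$$\mathbb Eg(x_t)\le\mathbb Eg(z_t)+Pt^{-21/20}.$$

*Proof.* Write $x=x_t=(1-\varepsilon)f+\varepsilon b$, and let $z=(1-\varepsilon')f+\varepsilon'b'$. Thus $z$ is obtained from $z_t$ by substituting the optimal component of $x_t$. It agrees with $z_t$ on $\mathcal B$, has the same gap, and also minimizes $\tilde\Phi_t$. In addition,
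$$\|x-z\|_1\le2m(\varepsilon+\varepsilon')\le2mW_t/t .$$

Along $\mathcal X$, the gradient of $\Phi_t-\tilde\Phi_t$ at $x$ is $N_t-w_t$ restricted to $\mathcal J$. Since $\langle\nabla\Phi_t(x),x-z\rangle\le0$, we obtain on $\mathcal E_t$ that
$$\langle\nabla\tilde\Phi_t(x),x-z\rangle\le W_t^2/\sqrt t\le t^{-2/5}.\tag{4.3}$$
Subtract the inequality $\langle\nabla\tilde\Phi_t(z),x-z\rangle\ge0$. Keeping only the contribution of the barrier gives
$$32\sum_{i\in\mathcal B}\frac{(x_i-z_i)^2}{x_iz_i}\le t^{-2/5}.$$
Hence $z_i\le2x_i$ and $|x_i-z_i|\le t^{-1/5}x_i$ for $i\in\mathcal B$.

Expanding the left side of (4.3) now yields, on $\mathcal E_t$,
$$(t-1)\big(g(x)-g(z)\big)\le t^{-2/5}+t^{-1/5}\sum_{i\in\mathcal B}\big(|N_{t,i}|+w_{t,i}\big)x_i .$$
On this event, each $i\in\mathcal B$ satisfies $x_i\le\varepsilon\le t^{-19/20}$ and $w_{t,i}x_i\le64t^{1/40}$. Also $\mathbb E|N_{t,i}|\le2t$. Therefore
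$$\mathbb E\big[(g(x_t)-g(z_t))\mathbf 1_{\mathcal E_t}\big]\lesssim nt^{-23/20}.$$
Outside $\mathcal E_t$, use $g(x_t)\le mW_t/t$ and (4.2). ∎

### 4.2 The Refined Regret Bound

We can now apply the self-bounding argument of [18, 21] to the auxiliary sequence.

**Theorem 4.3.** *If (1.1) holds with $C=0$, then*
$$R_T\lesssim\big(\Gamma+|\mathcal B|\big)\log T+\Lambda\log(\Lambda/\nu).$$

*Proof.* Choose an integer $t_0\ge2$, bounded by an absolute power of $\Lambda/\nu$, such that $Pt_0^{-1/20}\le1$ for each of the finitely many quantities $P$ used below. By Theorem 3.3, the rounds up to $t_0$ contribute at most a constant times $\Lambda\log(\Lambda/\nu)$. We may therefore assume $T>t_0$. By Lemma 4.2, it suffices to bound $\sum_{t_0<t\le T}\mathbb Eg(z_t)$.

Set $\Psi_t=\tilde\Phi_t(z_t)$, $A_t=\sum_{i\in\mathcal B}\sqrt{z_{t,i}}$ and $y_t=\hat c_t-\bar c_t$. Then
$$\Psi_{t+1}=\tilde\Phi_t(z_{t+1})+g(z_{t+1})+\sum_{i\in\mathcal B}y_{t,i}z_{t+1,i}-2\tau_tA_{t+1}.$$
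By the optimality of $z_t$, the difference $\tilde\Phi_t(z_{t+1})-\Psi_t$ is at least the corresponding Bregman divergence of $\tilde\Phi_t$. Hence (2.2) gives
$$g(z_{t+1})\le\Psi_{t+1}-\Psi_t-\sum_{i\in\mathcal B}y_{t,i}z_{t,i}+\sum_{i\in\mathcal B}\varphi_t(y_{t,i},z_{t,i})+2\tau_tA_{t+1}.$$

The first sum has mean zero. On $\mathcal E_t$, the second has conditional mean at most $4A_t/\lambda_t$, by (2.2) and Lemma 4.2. Outside $\mathcal E_t$, its conditional mean is at most $2\sum_{i\in\mathcal B}z_{t,i}\le2mW_t/t$. Summing and using (4.2), we obtain
$$\sum_{t=t_0+1}^T\mathbb Eg(z_t)\le\mathbb E\Psi_T-\mathbb E\Psi_{t_0}+K_0\Big(n+\sum_{t=t_0+1}^T\frac{\mathbb EA_t}{\sqrt t}\Big)\tag{4.4}$$
for an absolute constant $K_0$. Since $A_t^2\le\Gamma g(z_t)$,
$$\frac{K_0A_t}{\sqrt t}\le\frac{g(z_t)}2+\frac{K_0^2\Gamma}{2t}.\tag{4.5}$$

It remains to bound the two endpoint terms. Let $\ell=-32\sum_{i\in\mathcal B}\log x_{1,i}$. Evaluating $\tilde\Phi_T$ at the deterministic point $(1-1/T)a^*+x_1/T$ gives
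$$\mathbb E\Psi_T\le m+\ell+32|\mathcal B|\log T.\tag{4.6}$$
Since $L_1=0$, Lemma 2.1(1) shows that every $z\in\mathcal X$ satisfies $\sum_iz_i/x_{1,i}\le\langle w_1,x_1\rangle/32\le2n$. Combining this with $\log y\le y$ and Lemma 4.1, we get
$$\Psi_{t_0}\ge\ell-64n-W_{t_0}^2/\sqrt{t_0}-2\lambda_{t_0}A_{t_0}.$$

On $\mathcal E_{t_0}$, Lemma 4.2 and (1.2) give $\lambda_{t_0}A_{t_0}\lesssim\rho\sqrt{t_0g(x_{t_0})/\Delta}$. By Theorem 3.3, the mean of the right side is at most a constant times $\rho\sqrt{\Lambda/\Delta}\le\Lambda$. Outside $\mathcal E_{t_0}$, we have $\lambda_{t_0}A_{t_0}\le32\rho\sqrt{W_{t_0}}\le32\rho W_{t_0}$, and (4.2) applies. Thus $\ell-\mathbb E\Psi_{t_0}\lesssim\Lambda$. Substituting this, (4.5) and (4.6) into (4.4) proves the theorem. ∎

We finish by bounding $\Gamma$ in the two problems of Section 1.

**Corollary 4.4 (Semi-bandits).** *Let $\mathcal V\subset\{0,1\}^n$ and $C=0$. For $i\in\mathcal B$, let $\Delta_i=\min\{g(a):a\in\mathcal V,\ a_i=1\}$. Then*
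$$R_T\lesssim\sum_{i\in\mathcal B}\frac{m\log T}{\Delta_i}+\Lambda\log\Lambda .$$
*If $\mathcal V$ consists of the bases of a matroid, the factor $m$ can be dropped.*

*Proof.* Here $\nu=1$. Every vertex satisfies $\sum_{i\in\mathcal B}\Delta_ia_i\le m\,g(a)$, and so does every point of $\mathcal X$. The Cauchy–Schwarz inequality gives $\Gamma\le m\sum_{i\in\mathcal B}1/\Delta_i$. The same quantity bounds $|\mathcal B|$, because $\Delta_i\le m$.

For a matroid, let $a$ be a basis and $a'$ an optimal basis. Brualdi's exchange theorem [2] provides a bijection $j:a\setminus a'\to a'\setminus a$ such that each $a'-j(i)+i$ is a basis. The gaps of these bases sum to $g(a)$, so $\sum_{i\in\mathcal B}\Delta_ia_i\le g(a)$. The same exchanges show that $\Delta_i\le1$. ∎

For an MDP with mean cost $\mu$, let $\delta(s,a)=Q^*(s,a)-V^*(s)$, and let $\delta_{\min}$ be the smallest positive value of $\delta$. Let $\mathcal B_0$ be the set of pairs with $\delta(s,a)=0$ whose state is reached by no optimal policy.

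**Corollary 4.5 (Episodic MDPs).** *For an MDP with known transitions, the adversarial regret satisfies*
$$R_T\lesssim\sqrt{H|\mathcal S||\mathcal A|T}+|\mathcal S||\mathcal A|\log T .$$
*If (1.1) holds with $C=0$, then, for any number of optimal policies,*
$$R_T\lesssim\Bigg(\sum_{\delta(s,a)>0}\frac1{\delta(s,a)}+\frac{H|\mathcal B_0|}{\delta_{\min}}+|\mathcal S||\mathcal A|\Bigg)\log T+\Lambda\log(\Lambda/\nu).$$

*Proof.* The first bound is Theorem 2.3. For the second, the performance difference identity gives $g(x)=\sum_{s,a}x(s,a)\delta(s,a)$. Hence $\mathcal B$ consists of $\mathcal B_0$ and the pairs with positive gap.

A trajectory can visit $\mathcal B_0$ only after it has used a pair with positive gap. Therefore $\sum_{\mathcal B_0}x(s,a)\le Hg(x)/\delta_{\min}$. Applying the Cauchy–Schwarz inequality to the two parts of $\mathcal B$ yields
$$\Gamma\le2\sum_{\delta(s,a)>0}\frac1{\delta(s,a)}+\frac{2H|\mathcal B_0|}{\delta_{\min}},$$
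and Theorem 4.3 applies. ∎

## 5 Concluding Remarks

We have shown that uniqueness of the optimum is unnecessary for best-of-both-worlds learning in combinatorial semi-bandits and in episodic MDPs with known transitions. One method attains the minimax adversarial rate, logarithmic stochastic regret, and an $O(1/t)$ last-iterate rate. The proofs follow the dual variables, as in the analysis of HPMD, with negative moments taking the place of decaying noise.

Three limitations remain. First, the term $\Lambda\log(\Lambda/\nu)$ does not depend on $T$, but it can be large. In an MDP it involves $\log|\mathcal V|\le|\mathcal S|\log|\mathcal A|$ and the smallest positive gap $\Delta$ of a deterministic policy, which may be much smaller than $\delta_{\min}$. Second, condition (1.1) is narrower than the general self-bounding regime of [21]. Third, our argument uses unbiased cost estimates, and it does not cover unknown transitions.
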